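# Ordered Assay Portfolios under Co-infection: When They Are Optimal, and How Much They Can Lose

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A laboratory divides $n$ diseases among error-free multiplex assays. It runs each assay individually or on Dorfman pools of at most $\overline M$ specimens. Bish, Bish, and El Hajj (2024) proved that some optimal portfolio is *ordered* by prevalence if the diseases are independent or mutually exclusive. We study general co-infection structures.

**Methodology/results:** We prove ordered optimality, for every positive assay cost function, under a condition that we call *exchange convexity*. The result covers Archimedean models, quasi-symmetric log-linear models, and their mixtures and independent superpositions with common disease scores. For random-intercept models with a smooth link of positive density, we determine exactly which links give ordered optimality within each design class, for all intercept distributions and all non-decreasing costs. The logit link qualifies. The probit link can fail even with an affine cost. Finally, for arbitrary co-infections and concave, non-decreasing, subadditive costs, we show that the worst-case ratio of the best ordered design to the optimum is $\Theta(\min\{\overline M,n^{1/3}\})$. For affine costs it is $\Theta(\min\{\overline M,n^{1/4}\})$. If no subject has more than $d$ infections, the worst case over all $n$ and $\overline M$ lies between $\sqrt d$ and $\sqrt d+1$.

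**Managerial implications:** The shortest path method for assay design remains exact under standard models of subject heterogeneity and pathogen interference. Outside these models, and for costs as above, its loss is controlled by the number of infections per positive subject.

**Keywords:** multiplex assay, Dorfman pooling, co-infection, ordered partition, worst-case analysis

## 1 Introduction and Motivation

Infections rarely occur independently. A frail or heavily exposed subject has a raised risk of many diseases at once, while one pathogen may suppress another. This dependence matters when multiplex assays are run on pooled specimens. A pool is retested whenever any disease on the assay is present, so diseases that occur together are cheaper to bundle.

Bish, Bish, and El Hajj [3] introduced the problem of choosing the assays and pool sizes jointly. Their Theorem 5 shows that the diseases can be sorted by prevalence and cut into consecutive blocks without loss of optimality. This reduces an exponential search to a shortest path computation. The theorem requires the diseases to be either independent or mutually exclusive, and in both cases the marginal prevalences determine the whole joint distribution. They also give a three-disease example in which ordering fails, but no bound on the loss.

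We ask which co-infection structures preserve the theorem, and how far it can fail for the others.

**Methodological contributions:**

**(1)** We prove ordered optimality under exchange convexity, for every positive cost function and every prescribed list of assay sizes and pool sizes (Theorem 1). Once the diseases are given scores, the condition is linear in the joint distribution, so it survives the mixing of subpopulations. The result covers infinite-dimensional families of positively and negatively dependent models, including both cases of [3] (Theorem 2).

**(2)** For random-intercept models with a smooth link of positive density, we give a necessary and sufficient condition on the link. It characterizes ordered optimality within design classes, over all intercept distributions and non-decreasing costs (Theorem 3). For the probit link we exhibit an unordered global optimum with five diseases and an affine cost (Proposition 1).

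**(3)** Under the cost assumption of [3], and with no assumption on co-infections, we determine the worst-case loss from ordering up to absolute constants (Theorem 4).

**Managerial contributions and insights:** Strong correlation alone does not undermine ordered designs. For example, a logistic random effect of any variance leaves them optimal. Our examples with large losses instead have clusters of co-occurring diseases that are interleaved with other diseases in the prevalence ranking.

§2 discusses earlier work, and §3 states the model. §4 presents the exact results, §5 the worst-case bounds, and §6 the limitations. All proofs are in the Appendix.

## 2 Literature Review

**Pooling.** Two-stage pooling is due to Dorfman [6], and its square-root dependence on prevalence is classical; see, e.g., [13]. Hwang [8] showed that independent subjects with unequal risks can be pooled in order of risk. Landolfi and Lall [11] treat exchangeable subjects by working with the probability that a group is negative, as we do. These papers partition subjects for a single disease.

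**Multiplexing.** Pooling with a given multiplex assay is studied in [7, 14]. The choice of assays is the subject of [3], which is the closest earlier work. The later paper [16] lets the retesting assay depend on the pooled outcomes. We keep the Dorfman protocol of [3].

**Partitioning.** Chakravarty, Orlin, and Rothblum [4, 5] and Anily and Federgruen [1] give conditions for ordered optimality. The principal one is concavity of a group's cost in the sum of a scalar attribute. See also [9, 10].

We take two ideas from this literature: the shortest path reduction [4], and the exclusion of a partition by placing it between two exchanges [4, 9]. The Archimedean case of Theorem 2, taken alone, also follows from the classical concavity argument after a change of attribute. Our condition does not require assay prevalence to be a monotone function of any attribute sum (Example 1). To our knowledge, this condition, the characterization of links, and the worst-case bounds are new.

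## 3 The Notation, Decision Problem, and Model

### 3.1 The Notation and the Decision Problem

Let $N=\{1,\dots,n\}$ be the diseases, and let $X\subseteq N$ be the random set of infections of a subject. Subjects are independent and identically distributed, and assays make no errors. For an assay $S\subseteq N$, write
$$\pi(S)=\Pr(X\cap S\ne\emptyset),\qquad Q(S)=1-\pi(S),\qquad \pi_i=\pi(\{i\}).$$
Diseases are indexed so that $\pi_1\ge\dots\ge\pi_n$.

Pool sizes are integers in $\{1,\dots,\overline M\}$, where $\overline M\ge2$. Size one means individual testing. At assay prevalence $p$ and pool size $t$, the expected number of tests per subject is
$$T(p,1)=1,\qquad T(p,t)=\frac1t+1-(1-p)^t\quad(t\ge2).$$
Put $T^*(p)=\min_{1\le t\le\overline M}T(p,t)$.

One test for $s$ diseases costs $c(s)>0$. The following assumption of [3] is in force only where we say so.

**Assumption (A).** *The function $c$ is non-decreasing and concave, and $c(s)\le s\,c(1)$ for all $s$.*

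Under (A), setting $c(0)=0$ preserves concavity, so $c$ is subadditive. We call $c$ *affine* if $c(s)=c_0+c_1s$ with $c_0,c_1\ge0$. Affine costs satisfy (A).

In [3], cost and capacity are traded off by replacing $c$ with $\lambda c+1-\lambda$ for some $\lambda\in[0,1]$. This preserves positivity, (A), and the affine form. We therefore absorb $\lambda$ into $c$.

### 3.2 Model Formulation

A *design* is a partition $\boldsymbol S=(S^1,\dots,S^q)$ of $N$ together with pool sizes $\boldsymbol t=(t^1,\dots,t^q)$. Writing $s^k=|S^k|$, the testing design problem is
$$\textbf{TD:}\qquad \min_{\boldsymbol S,\boldsymbol t}\ TC(\boldsymbol S,\boldsymbol t)=\sum_k c(s^k)\,T(\pi(S^k),t^k).$$
This problem makes sense for any function $Q:2^N\to[0,1]$, whether or not it comes from a distribution.

A design is *ordered* if each assay consists of consecutive indices. A cheapest ordered design is a shortest path from $1$ to $n+1$, where arc $(i,j)$ has length $c(j-i)\,T^*(\pi(\{i,\dots,j-1\}))$ [3, 4]. Finding it takes $O(n^2)$ operations once the $n(n+1)/2$ arc lengths are known.

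The class $D^{(q)}$ consists of the designs with $q$ pooled assays. The class $M^{(q)}$ consists of those with one individually tested assay and $q-1$ pooled assays. The result to be improved is the following.

**Benchmark ([3], Theorem 5).** *Assume (A), and let the diseases be independent or mutually exclusive. Then each class $D^{(q)}$ and $M^{(q)}$ has an ordered optimum. In $M^{(q)}$, the individually tested assay can be taken to be an initial segment of $N$.*

## 4 Structural Properties of Optimal Testing Designs

### 4.1 Exchange Convexity

The *configuration* of a design is its list of pairs $(s^k,t^k)$.

**Definition 1.** *The function $Q$ has the* ordering property *if the following holds for every $\overline M$, every positive $c$, and every configuration. Some cheapest design with that configuration is ordered, and its individually tested diseases form a possibly empty initial segment of $N$.*

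We write $R+i$ for $R\cup\{i\}$.

**Definition 2.** *Fix real scores $a_1>\dots>a_n$. For $i<j<r$, define $\omega\in(0,1)$ by $a_j=\omega a_i+(1-\omega)a_r$. The function $Q$ is* exchange convex *for these scores if*
$$Q(R+i)\le Q(R+j)\tag{E0}$$
*whenever $i<j$ and $R\subseteq N\setminus\{i,j\}$, and*
$$Q(R+j)\le\omega\,Q(R+i)+(1-\omega)\,Q(R+r),\tag{E1}$$
$$Q(R+i+r)\le\omega\,Q(R+j+r)+(1-\omega)\,Q(R+i+j)\tag{E2}$$
*whenever $i<j<r$ and $R\subseteq N\setminus\{i,j,r\}$.*

Condition (E1) says that the chance of a negative result is convex in the score of a disease added to an assay. Condition (E2) says the same of a disease removed from an assay.

**Theorem 1.** *Every exchange convex function has the ordering property, and this property is preserved under pointwise limits. Whenever $Q$ has the ordering property, the following hold for every positive cost function.*

1. *Each class $D^{(q)}$ has an ordered optimum.*
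2. *Each class $M^{(q)}$ has an ordered optimum whose individually tested assay is an initial segment of $N$.*
3. *The shortest path method solves* **TD** *exactly.*

### 4.2 Co-infection Models with the Ordering Property

Two operations build new models from old ones. *Mixing* averages the functions $Q$ of any family of subpopulations. *Superposition* takes the union of two independent infection sets, such as those acquired by two routes, and so multiplies their functions $Q$.

**Theorem 2.** *Fix scores $a_1\ge\dots\ge a_n\ge0$. Each model below has the ordering property. So does every model built from them, with these same scores, by finitely many mixing and superposition operations.*

1. *Archimedean models: $Q(S)=\psi(\sum_{i\in S}a_i)$, where $\psi:[0,\infty)\to[0,1]$ is continuous, convex, and non-increasing.*
2. *Quasi-symmetric models: $\Pr(X=x)$ is proportional to $\gamma_{|x|}\prod_{i\in x}a_i$, for arbitrary $\gamma_0,\dots,\gamma_n\ge0$ that give positive total mass.*
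3. *Product models: $Q(S)=\prod_{i\in S}\zeta(a_i)$, where $\zeta:[0,\infty)\to(0,1]$ is continuous and non-increasing, and both $\zeta$ and $1/\zeta$ are convex.*

Part 1 applies whenever $Q$ is obtained from the marginals $1-\pi_i$ through an Archimedean copula, because the generators of such copulas are convex [12]. The two cases of the benchmark are $\psi(x)=e^{-x}$ and $\psi(x)=\max\{0,1-x\}$.

Part 2 is the log-linear family associated with the Rasch model [15]. It allows any distribution of the number of infections per subject. The choice $\gamma_m=\rho^{m(m-1)/2}$ gives every pair of diseases conditional odds ratio $\rho$. The benchmark covers $\rho=0$ and $\rho=1$, while Theorem 2 covers every $\rho\ge0$.

A model in part 3 has independent diseases. Its purpose is to serve as a component of mixtures.

**Example 1.** In part 2, take $\boldsymbol a=(7,6,4,3,1)$, and let only $\gamma_0$ and $\gamma_2$ be positive. Then $Q(S)$ is an increasing affine function of $\sum_{i<j;\ i,j\notin S}a_ia_j$. For $S=\{1,5\},\{3,4\},\{1,2,5\},\{2,3,4\}$, this sum equals $54,55,12,7$, respectively. Hence
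$$\pi(\{1,5\})>\pi(\{3,4\}),\qquad \pi(\{1,2,5\})<\pi(\{2,3,4\}).$$
Adding disease 2 reverses the comparison. Thus $\pi(S)$ is not a non-decreasing function of any attribute sum, even if that function may depend on $|S|$.

**Remark 1.** The robust problem of [3] reduces to **TD** with $\pi(S)=\min\{1,\sum_{i\in S}\overline\pi_i\}$, where $\overline\pi_i$ are upper prevalence limits. Remark 7 of [3] gives ordered optimality when $\sum_i\overline\pi_i\le1$. Part 1, with $a_i=\overline\pi_i$, removes this restriction.

### 4.3 A Characterization for Random-Intercept Models

A *link* is a twice continuously differentiable distribution function $F$ on $\mathbb R$ with density $f>0$. In a *random-intercept model*, each subject has a real latent risk $Z$. Given $Z$, the diseases occur independently with probabilities $F(\theta_i+Z)$, where $\theta_1\ge\dots\ge\theta_n$. Define
$$u=\frac{f'}f,\qquad v=\frac{f'}f+\frac{2f}{1-F}.$$

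**Theorem 3.** *For a link $F$ and any fixed $\overline M\ge2$, the following are equivalent.*

1. *$u(x)\le v(y)$ for all $x,y\in\mathbb R$.*
2. *Every random-intercept model with link $F$ has the ordering property.*
3. *For every random-intercept model with link $F$ and every positive non-decreasing cost function, $D^{(2)}$ has an ordered optimum.*

Table 1 applies the criterion. The logit link is exactly the boundary case, $\alpha=1$, of the Aranda-Ordaz family [2], defined by $1-F(x)=(1+\alpha e^x)^{-1/\alpha}$ with $\alpha>0$.

**Table 1: The criterion of Theorem 3 for common links**

| Link | $u(x)$ | $v(x)$ | Criterion holds |
|---|---|---|---|
| Logit | $1-2F(x)$ | $1$ | Yes |
| Complementary log-log | $1-e^x$ | $1+e^x$ | Yes |
| Aranda-Ordaz | $1-\frac{(1+\alpha)e^x}{1+\alpha e^x}$ | $1+\frac{(1-\alpha)e^x}{1+\alpha e^x}$ | Exactly when $\alpha\le1$ |
| Probit | $-x$ | $-x+\frac{2f(x)}{1-F(x)}$ | No |

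Our proof that statement 3 implies statement 1 uses a cost function outside (A). For the probit link, ordering also fails under (A), and at the global optimum.

**Proposition 1.** *For every $\overline M\ge2$, there is a probit random-intercept model with five diseases of distinct prevalences, and an affine cost function, for which $(\{1,5\},\{2,3,4\})$ is the unique optimal partition in* **TD**.

## 5 Design Insight: The Price of Ordering

We now allow any distribution of $X$. The *price of ordering*, $PoO$, is the cost of the best ordered design divided by the optimal cost.

Let $\kappa\ge1$ be the smallest number such that $\sum_{i\in S}\pi_i\le\kappa\,\pi(S)$ for all $S$. It bounds the mean number of diseases that an assay detects in a positive subject. If $|X|\le d$ almost surely, then $\kappa\le d$.

**Theorem 4.** *Consider instances that satisfy (A), with arbitrary co-infections.*

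1. *Every instance has $PoO\le\min\{\overline M,\,25n^{1/3}\}$. For all $n$ and $\overline M$, some instance with at most $n$ diseases has $PoO\ge\frac1{18}\min\{\overline M,n^{1/3}\}$.*
2. *Every instance with affine cost has $PoO\le\min\{\overline M,\,67n^{1/4}\}$. For all $n$ and $\overline M$, some such instance with at most $n$ diseases has $PoO\ge\frac19\min\{\overline M,n^{1/4}\}$.*
3. *Every instance has $PoO\le\min\{\kappa,\,1+\sqrt\kappa\}$. For each integer $d\ge1$, the supremum of $PoO$ over all $n$, all $\overline M$, and all instances with $|X|\le d$ lies in $[\sqrt d,\sqrt d+1]$.*

*The lower bounds hold even when the prevalences are required to be distinct.*

The upper bounds are guarantees for the shortest path method. The ordered partition that attains the guarantee in part 3 can be computed from the marginal prevalences alone. Parts 1 and 2 show that a fixed-plus-variable cost, as used in the case study of [3], has a strictly smaller worst-case exponent than a general concave cost.

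## 6 Conclusions, with Limitations and Future Research Directions

Ordered assay portfolios are optimal for a broad class of dependent diseases, and this class is closed under mixing when the scores are shared. Under (A), their worst-case loss for arbitrary dependence is now known up to absolute constants.

Several questions remain. We prove that exchange convexity is sufficient, but we do not characterize all joint distributions with the ordering property. Restricting statement 3 of Theorem 3 to costs that satisfy (A) might admit further links. Proposition 1 uses a three-point intercept, so it does not settle the case of a normal intercept. Finally, we have not optimized the constants in Theorem 4 or considered test errors.

## A Appendix

### A.1 Preliminaries

We write $a(S)=\sum_{i\in S}a_i$ and $\bar F=1-F$. For $p\ge0$, define
$$H(p)=\min_{0<x\le\overline M}\Big(\frac1x+xp\Big),\qquad h(p)=\max\Big\{\frac1{\overline M},\sqrt p\Big\},$$
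where $x$ is real. Thus $H(p)=1/\overline M+\overline Mp$ for $p\le\overline M^{-2}$, and $H(p)=2\sqrt p$ otherwise. In particular, $H(p)\ge2\sqrt p$ and $h\le H\le2h$.

**Property A.1.** *For $p\in[0,1]$ and $\kappa\ge1$:*

1. *$T^*$ is concave and non-decreasing, and $T^*\ge1/\overline M$.*
2. *$H$ is non-decreasing, and $H(\kappa p)\le\sqrt\kappa\,H(p)$.*
3. *$H(p)/(1+H(p))\le T^*(p)\le\min\{1,H(p)\}$.*
4. *$h(p)/2\le T^*(p)\le2h(p)$.*

*Proof.* Part 1 holds for each $T(\cdot,t)$, and hence for their minimum. In part 2, monotonicity is clear, and the inequality follows by replacing $x$ with $x/\sqrt\kappa$.

Consider the upper bound in part 3. Clearly $T^*\le1$. If $p\le\overline M^{-2}$, then $T(p,\overline M)\le H(p)$. If $p\ge1/4$, then $H(p)\ge1$. Otherwise, let $t\in[2,\overline M]$ be an integer nearest to $x=p^{-1/2}$. Since
$$1-(1-p)^t=p\sum_{j=0}^{t-1}(1-p)^j\le tp-(t-1)p^2,$$
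we have
$$T(p,t)\le2\sqrt p+\frac{p(t-x)^2}{t}-(t-1)p^2\le2\sqrt p+p\Big(\frac1{4t}-(t-1)p\Big).$$
The last bracket is non-positive, because $1/p\le(t+\frac12)^2\le4t(t-1)$ for $t\ge2$.

The lower bound is immediate if $T^*(p)=1$. Otherwise $T^*(p)=1/t+y<1$ for some $t$, where $y=1-(1-p)^t$. From $(1-p)^{-t}\ge1+tp$ we obtain $tp\le y/(1-y)$. Therefore
$$H(p)\le\frac1t+\frac y{1-y}\le\frac{T^*(p)}{1-T^*(p)},$$
which rearranges to the claim.

Part 4 follows from part 3, $h\le H\le2h$, and $h(p)\le1$. □

### A.2 Supporting Result

**Lemma A.1.** *Fix a link, a vector $\boldsymbol\theta$, and a finite positive measure $\nu$ on $\mathbb R$ with finite support. Put*
$$\beta(S)=\int\Big(1-\prod_{i\in S}\bar F(\theta_i+z)\Big)\,d\nu(z).$$
*For small $\epsilon>0$, there are intercept distributions such that*
$$T(\pi(S),t)=\frac1t+\epsilon t\beta(S)+O(\epsilon^2)\qquad(S\subseteq N,\ 2\le t\le\overline M).$$
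*In particular, for small $\epsilon$ the best pool size for every assay is $\overline M$.*

*Proof.* Give $Z$ the measure $\epsilon\nu$, and place its remaining mass at a point $z_\epsilon$ with $F(\theta_1+z_\epsilon)\le\epsilon^2$. Then $\pi(S)=\epsilon\beta(S)+O(\epsilon^2)$. Substitute this into $T$. □

### A.3 Proofs

**Proof of Theorem 1.** Let $Q$ be exchange convex. Fix a configuration and a cheapest design with that configuration.

*Individually tested assays.* Suppose $i<j$, where $i$ is pooled and $j$ is tested individually, and swap them. The cost of the individually tested assay is unchanged. By (E0), the cost of the pooled assay does not increase.

Each such swap lowers the sum of the individually tested indices. Eventually those indices form an initial segment. We divide this segment into consecutive blocks of the prescribed sizes, at no change in cost.

*Pooled assays.* Among the cheapest designs with these individually tested assays, choose one that maximizes $\Psi=\sum_k a(S^k)^2$. Suppose a pooled assay $A$ is not consecutive. Then there are $i<j<r$ with $i,r\in A$ and with $j$ in another assay $B$. This assay is pooled, since $j>i$.

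Let $(A',B')$ result from swapping $i$ and $j$, and let $(A'',B'')$ result from swapping $r$ and $j$. Both swaps preserve the configuration. By (E2) and (E1), respectively,
$$Q(A)\le\omega Q(A')+(1-\omega)Q(A''),\qquad Q(B)\le\omega Q(B')+(1-\omega)Q(B'').$$
The cost $c(s)(1/t+1-Q^t)$ of a pooled assay is concave and non-increasing in $Q$. The three designs therefore satisfy
$$TC\ge\omega\,TC'+(1-\omega)\,TC''.$$
Since $TC$ is minimal, both new designs are also cheapest.

The definition of $\omega$ gives
$$a(B)=\omega a(B')+(1-\omega)a(B''),\qquad a(A)=\omega a(A')+(1-\omega)a(A'').$$
Also $a(B')\ne a(B'')$. Strict convexity of the square yields $\Psi<\omega\Psi'+(1-\omega)\Psi''$, contradicting the choice of design. This proves the ordering property.

*Limits.* Let $Q_\ell\to Q$ pointwise, where each $Q_\ell$ has the ordering property. A configuration has finitely many designs, so one design of the required form is cheapest for infinitely many $\ell$. By continuity it is cheapest for $Q$.

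*Consequences.* For statements 1–3, apply the ordering property to the configuration of an optimum in $D^{(q)}$, in $M^{(q)}$, or in **TD**. □

**Proof of Theorem 2.** First let the scores be distinct and positive. We verify exchange convexity. Given $i<j<r$ and $R$, put $U=R+i+j+r$. For (E1) and (E2), it suffices to express $Q(R+l)$ and $Q(U\setminus\{l\})$, for $l\in\{i,j,r\}$, as convex functions of $a_l$.

*Part 1.* These quantities are $\psi(a(R)+a_l)$ and $\psi(a(U)-a_l)$. Both are convex in $a_l$. Monotonicity of $\psi$ gives (E0).

*Part 2.* Rescale the $\gamma_m$ so that the total mass is one, and put
$$b_m=\sum_{x\subseteq N\setminus U}\gamma_{|x|+m}\prod_{k\in x}a_k\ge0\qquad(m=0,1,2).$$
Summing over the infection sets that avoid the assay gives
$$Q(U\setminus\{l\})=b_0+b_1a_l,$$
$$Q(R+l)=b_0+b_1(a_i+a_j+a_r-a_l)+b_2\frac{a_ia_ja_r}{a_l}.$$
With the triple fixed, both expressions are convex in $a_l>0$. For (E0), take any $R\subseteq N\setminus\{i,j\}$ and observe that
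$$Q(R+j)-Q(R+i)=(a_i-a_j)\sum_{x\subseteq N\setminus(R+i+j)}\gamma_{|x|+1}\prod_{k\in x}a_k\ge0.$$

*Part 3.* The two quantities are $Q(R)\zeta(a_l)$ and $Q(U)/\zeta(a_l)$. They are convex by hypothesis, and monotonicity of $\zeta$ gives (E0). This argument works for any distinct real scores, provided $\zeta$ has the stated properties on an interval containing them.

*Mixing.* Conditions (E0)–(E2) are linear in $Q$, so they are preserved by averaging.

*Superposition.* Products preserve (E0). Each instance of (E1) or (E2), written for the two factors, has the form
$$z\le\omega x+(1-\omega)y,\qquad z'\le\omega x'+(1-\omega)y',$$
with all terms non-negative. By (E0), $(x-y)(x'-y')\ge0$. Multiplying the two inequalities gives
$$zz'\le\omega xx'+(1-\omega)yy'-\omega(1-\omega)(x-y)(x'-y')\le\omega xx'+(1-\omega)yy',$$
as required.

*Tied or zero scores.* Replace $a_i$ by $a_i+\epsilon(n+1-i)$. The perturbed models are exchange convex. As $\epsilon\downarrow0$, they converge pointwise to the original model, by continuity and, for mixtures, dominated convergence. Theorem 1 now applies. □

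**Proof of Theorem 3.**

*Statement 1 implies statement 2.* Choose a real $\eta$ with $\sup u\le\eta\le\inf v$. Define
$$a(\theta)=\int_0^\theta e^{\eta s}\,ds,\qquad \zeta_z(a(\theta))=\bar F(\theta+z).$$
At the point $a(\theta)$,
$$\zeta_z'=-f(\theta+z)e^{-\eta\theta},\qquad (1/\zeta_z)'=\frac{f(\theta+z)e^{-\eta\theta}}{\bar F(\theta+z)^2}.$$
The absolute values of these expressions have logarithmic derivatives, in $\theta$, equal to $u(\theta+z)-\eta\le0$ and $v(\theta+z)-\eta\ge0$, respectively. Both expressions are therefore non-decreasing, so $\zeta_z$ and $1/\zeta_z$ are convex.

Suppose the $\theta_i$ are distinct. By the proof of Theorem 2, part 3, the model conditional on $Z=z$ is exchange convex for the scores $a(\theta_i)$. These scores do not depend on $z$, so the mixture is exchange convex too. Theorem 1 gives the ordering property. Tied $\theta_i$ follow by taking limits.

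*Statement 2 implies statement 3.* This is part 1 of Theorem 1.

*Statement 3 implies statement 1.* Suppose $u(x)>v(y)$. Since $v>u$ pointwise, $x\ne y$. We construct an instance in which $D^{(2)}$ has no ordered optimum.

**(a) The assay sizes.** For an integer $m\ge3$, let $n=2m$. Let $\nu$ put mass $\bar F(z)^{1-m}/f(z)$ on each $z\in\{x,y\}$. For a function $\chi$, write
$$\langle\chi\rangle_s=\frac{\int\chi f\bar F^{s-1}d\nu}{\int f\bar F^{s-1}d\nu}.$$
The weights in this average are proportional to $\bar F(z)^{s-m}$. As $m\to\infty$, they concentrate on $\max\{x,y\}$ for $s=2$, and on $\min\{x,y\}$ for $s=n-2$. We can thus fix $m$, and label $\{s_A,s_B\}=\{2,n-2\}$, so that
$$\langle v\rangle_{s_A}<\langle u\rangle_{s_B}.\tag{1}$$

**(b) The diseases.** Take $\boldsymbol\theta=(\delta,0,\dots,0,-\delta)$ with $\delta>0$, and let $\beta$ be as in Lemma A.1. For $2\le s\le n-2$, denote its value on an assay of size $s$ by $\beta_s^0$, $\beta_s^+$, $\beta_s^-$, or $\beta_s^{+-}$. These correspond to assays containing neither of diseases $1$ and $n$, only $1$, only $n$, or both. The number
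$$e_s=\beta_s^+-\beta_s^-=\int\bar F(z)^{s-1}\big(F(z+\delta)-F(z-\delta)\big)\,d\nu(z)$$
is positive and strictly decreasing in $s$.

Using $\bar F(z\pm\delta)=\bar F\mp\delta f-\delta^2f'/2+o(\delta^2)$, we obtain
$$e_s=2\delta\int f\bar F^{s-1}d\nu+o(\delta),$$
$$\beta_s^{+-}-\frac{\beta_s^++\beta_s^-}2=\frac{\delta^2}2\int vf\bar F^{s-1}d\nu+o(\delta^2),$$
$$\beta_s^0-\frac{\beta_s^++\beta_s^-}2=-\frac{\delta^2}2\int uf\bar F^{s-1}d\nu+o(\delta^2).$$

For a partition $(A,B)$ with sizes $(s_A,s_B)$, put
$$L(A,B)=\frac{\beta(A)}{e_{s_A}}+\frac{\beta(B)}{e_{s_B}}.$$
There are two ordered partitions with these sizes, and both separate disease $1$ from disease $n$. By the definition of $e_s$, they have the same value of $L$, say $L_0$. This value is then also their average. If instead $A$ contains both $1$ and $n$, the expansions give
$$L(A,B)-L_0=\frac\delta4\big(\langle v\rangle_{s_A}-\langle u\rangle_{s_B}\big)+o(\delta).\tag{2}$$
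By (1), we can fix $\delta>0$ for which this difference is negative.

**(c) The cost function.** Set
$$c(s)=\begin{cases}1/e_2,&s\le2,\\ 1/e_{n-2},&3\le s\le n-2,\\ 2/e_{n-2},&s\ge n-1.\end{cases}$$
This function is positive and non-decreasing. The sum $c(s)+c(n-s)$ is minimized only at $s=2$ and $s=n-2$.

Apply Lemma A.1. A two-assay design with sizes $(s,n-s)$ and optimal pool sizes costs $(c(s)+c(n-s))/\overline M+O(\epsilon)$. For small $\epsilon$, every optimum in $D^{(2)}$ therefore has sizes $\{2,n-2\}$. Such a design costs
$$\frac{c(2)+c(n-2)}{\overline M}+\epsilon\overline M\,L(A,B)+O(\epsilon^2).$$
By (2), neither ordered partition is optimal for small $\epsilon$. □

**Proof of Proposition 1.** Let $\Phi$ be the standard normal distribution function, and put $\phi_0=\Phi'(0)$. Take $\theta_i=\delta\sigma_i$, where $\boldsymbol\sigma=(1,0,0,0,-1)$. Let $\nu$ have mass $1$ at $0$ and mass $\delta\phi_0/(4\Phi(-1/\delta))$ at $-1/\delta$.

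The normal tail estimate $\Phi(-x)\sim\Phi'(x)/x$ gives
$$\frac{\Phi(-1/\delta+\delta\sigma)}{\Phi(-1/\delta)}\longrightarrow e^\sigma\qquad(\delta\downarrow0).$$
Hence, for $|S|=s$,
$$\beta(S)=1-2^{-s}+\delta\phi_0\sum_{i\in S}\Big(2^{1-s}\sigma_i+\frac{e^{\sigma_i}}4\Big)+o(\delta).\tag{3}$$

Apply Lemma A.1 with the affine cost $c(s)=s+\frac23\overline M^2\epsilon$. For fixed $\delta$, a partition with optimal pool sizes costs
$$\frac5{\overline M}+\epsilon\overline M\,\Lambda(\boldsymbol S)+O(\epsilon^2),\qquad\text{where }\ \Lambda(\boldsymbol S)=\sum_k\Big(\frac23+s^k\beta(S^k)\Big).$$

As $\delta\downarrow0$, $\Lambda(\boldsymbol S)$ tends to $5+\sum_k(\frac23-s^k2^{-s^k})$. For $s=1,\dots,5$, the numbers $96(\frac23-s2^{-s})$ are
$$16,\quad16,\quad28,\quad40,\quad49.$$
Sizes $(2,3)$ give a total of $44$. One assay gives $49$, sizes $(1,4)$ give $56$, and three or more assays give at least $48$. For small $\delta$, every minimizer of $\Lambda$ thus consists of a pair $A$ and its complement.

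For these partitions, (3) gives
$$\Lambda=C_\delta-\frac{\delta\phi_0}4\sum_{i\in A}(e^{\sigma_i}-\sigma_i)+o(\delta),$$
where $C_\delta$ does not depend on $A$. The quantity $e^\sigma-\sigma$ equals $1$ at $\sigma=0$ and exceeds $1$ elsewhere. So $A=\{1,5\}$ is the unique minimizer for small $\delta$.

Fix such a $\delta$, and then fix a sufficiently small $\epsilon$. The stated partition is now the unique optimum. It remains so after a small perturbation that makes the $\theta_i$, and hence the prevalences, strictly decreasing. □

**Proof of Theorem 4.** Let $\boldsymbol O=(O^k)$ be an optimal partition, with cost $OPT$. All partitions below use optimal pool sizes.

*The bound $\overline M$.* Testing $N$ individually in one assay is an ordered design. By subadditivity and Property A.1(1), its cost is
$$c(n)\le\sum_kc(|O^k|)\le\overline M\cdot OPT.$$

*Setup for the bounds in $n$.* Put $P(\emptyset)=0$, and $P(S)=\max\{\overline M^{-2},\pi(S)\}$ for nonempty $S$. This set function is monotone and subadditive. For a collection $\boldsymbol B$ of disjoint assays, define
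$$G(\boldsymbol B)=\sum_{B\in\boldsymbol B}c(|B|)\sqrt{P(B)},\qquad V=G(\boldsymbol O).$$
By Property A.1(4), $V\le2\,OPT$, and each partition $\boldsymbol B$ costs at most $2G(\boldsymbol B)$. Hence
$$PoO\le4\,G(\boldsymbol B)/V\qquad\text{for every ordered partition }\boldsymbol B.\tag{4}$$

We construct $\boldsymbol B$ separately on each interval
$$I=\{m,\dots,\min\{2m-1,n\}\},\qquad m=1,2,4,\dots,\quad m\le n.$$
Fix $m$, and put $w=\sqrt{P(\{m\})}$. Then $|I|\le m$, and $P(B)\le|B|w^2$ for every $B\subseteq I$.

Each $O^k$ that meets $\{1,\dots,m\}$ has $P(O^k)\ge w^2$. The sizes of these assays total at least $m$. Monotonicity and subadditivity of $c$ give
$$c(m)\,w\le V.\tag{5}$$

Let $K$ minimize $c(s)/\sqrt s$ over $1\le s\le m$, and let $\mu=c(K)/\sqrt K$. We claim that every partition $B_1,\dots,B_J$ of $I$ satisfies
$$\sum_{j=1}^JP(B_j)\le\frac{\sqrt J\,wV}{\mu}.\tag{6}$$
To see this, put $d_k=|O^k\cap I|\le m$. Then $\sqrt{d_k}\le c(|O^k|)/\mu$, and
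$$\sum_jP(O^k\cap B_j)\le\min\{JP(O^k),\,d_kw^2\}\le w\sqrt{Jd_kP(O^k)}\le\frac{\sqrt J\,w}{\mu}\,c(|O^k|)\sqrt{P(O^k)}.$$
Summing over $k$ and using subadditivity of $P$ proves (6).

Consider two ordered partitions of $I$. The first has $J=\lceil|I|/K\rceil\le2m/K$ consecutive blocks $B_j$, each of size at most $K$. The second has the single block $I$. Call their $G$-values $G_1$ and $G_2$.

*Part 1, upper bound.* We have
$$G_1\le Jc(K)\sqrt K\,w\le2m\mu w.$$
Applying (6) to a single block gives $G_2^2\le c(m)^2wV/\mu$. By (5),
$$G_1G_2^2\le2m\,(c(m)w)^2\,V\le2mV^3.$$
Thus $\min\{G_1,G_2\}\le(2m)^{1/3}V$. Choose the better partition on each interval and sum the geometric series. Then (4) gives
$$PoO\le\frac{4(2n)^{1/3}}{1-2^{-1/3}}<25\,n^{1/3}.$$

*Part 2, upper bound.* Let $c(s)=c_0+c_1s$. We first show that $Jc(K)\le5c(m)$. If $K=m$, then $J=1$ and this is clear. If $K<m$, comparing $K$ with $K+1$ gives
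$$c_0\le c_1\sqrt{K(K+1)}\le\sqrt2\,c_1K.$$
Therefore $Jc(K)\le2(1+\sqrt2)c_1m\le5c(m)$.

By the Cauchy–Schwarz inequality, (6), and (5),
$$G_1^2\le c(K)^2J\sum_jP(B_j)\le Jc(K)\sqrt{JK}\,wV\le5\sqrt{2m}\,V^2.$$
Summing over the intervals and using (4) gives
$$PoO\le\frac{4\sqrt5\,(2n)^{1/4}}{1-2^{-1/4}}<67\,n^{1/4}.$$

*Part 3, upper bound.* Let $\hat\pi(S)=\min\{1,\sum_{i\in S}\pi_i\}$, so that $\pi\le\hat\pi\le\kappa\pi$. By Theorem 2, part 1, some ordered partition is optimal for $\hat\pi$. Its true cost is at most its cost under $\hat\pi$, which is at most the cost of $\boldsymbol O$ under $\hat\pi$.

It remains to bound $T^*(p')/T^*(p)$ for $p\le p'\le\min\{1,\kappa p\}$. Concavity and positivity of $T^*$ bound this ratio by $\kappa$. Parts 2 and 3 of Property A.1 give
$$\frac{T^*(p')}{T^*(p)}\le T^*(p')+\frac{T^*(p')}{H(p)}\le1+\frac{H(p')}{H(p)}\le1+\sqrt\kappa.$$

*Part 1, lower bound.* Let $r=\min\{\overline M,\lfloor n^{1/3}\rfloor\}$. The claim is trivial for $r=1$, so assume $r\ge2$. Take $r^3$ diseases, $c(s)=\min\{s,r^2\}$, and $p=1/(2r^2)$. Call the $r^2$ diseases whose indices are divisible by $r$ *special*.

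For each special disease $i$, let $X=\{i\}$ with probability $p$. With a further probability $p$, let $X$ be the set of all non-special diseases. Otherwise let $X$ be empty. Every disease has prevalence $p$.

Use a singleton assay for each special disease and one assay for the rest. Since $T^*(p)\le1/r+rp=3/(2r)$, we obtain $OPT\le3r$.

We claim that each consecutive assay of size $s$ costs at least $s\sqrt p/2$. For $s\le r^2$, this is Property A.1(4). A larger assay contains at least $\lfloor s/r\rfloor$ special diseases and at least one non-special disease. Its prevalence is therefore at least $sp/r$, and its cost is at least
$$\frac{r^2}2\sqrt{\frac{sp}r}=\frac{\sqrt{r^3s}\,\sqrt p}2\ge\frac{s\sqrt p}2.$$
Every ordered design thus costs at least $r^3\sqrt p/2$. It follows that
$$PoO\ge\frac r{6\sqrt2}>\frac1{18}\min\{\overline M,n^{1/3}\}.$$

*Parts 2 and 3, lower bounds.* Let $d\ge1$ be an integer with $2\sqrt d\le\overline M$. Take $4d^2$ diseases, $c(s)=d+s$, and $p=\overline M^{-2}$. Let $X$ equal each residue class modulo $4d$ with probability $p$, and let it be empty otherwise. Then $|X|\le d$, and every disease has prevalence $p$.

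Using one assay for each residue class gives
$$OPT\le4d\cdot2d\cdot H(p)=16d^2\sqrt p.$$

A consecutive assay of size $s$ has prevalence $p\min\{s,4d\}$. By Property A.1(3), its cost is at least
$$\frac{2(s+d)\sqrt{p\min\{s,4d\}}}{1+4\sqrt d/\overline M}\ \ge\ \frac{4s\sqrt{dp}}{1+4\sqrt d/\overline M}.$$
The inequality uses $s+d\ge2\sqrt{sd}$ when $s\le4d$, and $s+d\ge s$ otherwise. Summing over the assays gives
$$PoO\ge\frac{\sqrt d}{1+4\sqrt d/\overline M}.\tag{7}$$
Letting $\overline M\to\infty$ proves the lower bound in part 3.

For part 2, put $b=\min\{\overline M,n^{1/4}\}$. The claim is trivial if $b\le9$. Otherwise take $d=\lfloor b^2/4\rfloor\ge b^2/8$. Then $4d^2\le n$ and $2\sqrt d\le\overline M$, so (7) gives $PoO\ge\sqrt d/3>b/9$.

*Distinct prevalences.* Mix either construction, with a small weight, with a distribution that has no co-infections and strictly decreasing marginals. The prevalences become strictly decreasing, and the bound $|X|\le d$ is preserved. Since $PoO$ is continuous in the distribution, the strict lower bounds in parts 1 and 2 and the supremum bound in part 3 remain valid. The trivial cases are covered by an instance with one disease. □
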